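\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.9\textwidth}{#1\\
\emph{Input:} #2\\ \emph{Task:} #3}}\end{center}}

\title{Optimal Learning-Augmented Monotone Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone local search turns a $c^k$-time extension algorithm for a subset problem into a $(2-\frac1c)^n$-time exact algorithm. Belova, Dementiev and Sagunov recently lowered this base by $\Omega_c(\eps^2)$, given pairwise independent predictions of known accuracy $\frac12+\eps$. We determine the \emph{best possible base}, for every $c$ and $\eps$, among algorithms that use the extension algorithm as a black box. For $c=3$ and accuracy $\frac34$, the base drops from $1.666$ to $1.472$. A single deterministic algorithm attains the optimum \emph{without knowing the accuracy}. It does so with high probability under pairwise independence, and comes arbitrarily close with constant probability under \emph{no independence assumption}. Under mutual independence its expected running time also has the optimal base. Finally, for accuracy up to $c/(c+1)$, any general improvement, black-box or not, would beat exhaustive search for circuit satisfiability by an exponential factor.
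\end{abstract}

\section{Introduction}

Exact algorithms for NP-hard subset problems are usually compared by the base $\alpha$ in a running time of the form $\alpha^n\cdot n^{\Oh(1)}$. \citet{BDS26} showed that a noisy prediction of a solution lowers this base for a whole family of algorithms at once. The decrease they prove is very small, however. Even when nine out of ten predicted bits are right, it stays below $10^{-4}$.

This leaves a basic question open: \emph{how much running time is a noisy prediction worth}, and what must be assumed about the predictor to obtain the full saving?

\paragraph{Learning-augmented algorithms.}
A learning-augmented algorithm receives untrusted advice along with its input \citep{LV21,PSK18}. It should benefit from good advice and keep its worst-case guarantee when the advice is bad. These goals often conflict. We will see that for monotone local search they do not: one algorithm has the optimal base at all accuracies simultaneously, including the case of useless advice.

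\paragraph{The information-theoretic perspective.}
Suppose that a solution contains a $\kappa$ fraction of the universe, and let $J(\kappa)$ be the mutual information between a membership bit and its prediction. One may hope that the prediction divides the running time by $e^{nJ(\kappa)}$. At moderate accuracy this is exactly what happens at the hardest density $\kappa$. At high accuracy, solution elements become so rare among the ``no''-answers that sampling there is useless, and a different formula takes over. Our analysis treats both regimes together.

\paragraph{Setting.}
We use the model of \citet{BDS26}. An implicit set system $\Phi$ assigns to each instance $I$ a universe $[n]$, with $n\le|I|$, and a family $\F_I\subseteq 2^{[n]}$ of solutions.

\problem{\textsc{$\Phi$-Subset}}{An instance $I$.}{Output a member of $\F_I$, or report that there is none.}
\problem{\textsc{$\Phi$-Extension}}{An instance $I$, a set $X\subseteq[n]$ and an integer $k\ge0$.}{Decide whether some $S\in\F_I$ satisfies $X\subseteq S$ and $|S\setminus X|\le k$.}

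\begin{example}
In \textsc{Min-Ones $d$-SAT}, the universe consists of the variables of a $d$-CNF formula. A solution is the set of true variables of a satisfying assignment within a given weight budget. Branching on the positive literals of a violated clause solves the extension problem with a search tree of at most $d^k$ leaves.
\end{example}

A \emph{noisy predictor with accuracy $\frac12+\eps$} for a fixed solution $S^*$ outputs a random set $P\subseteq[n]$ with $\Pr[e\in P\triangle S^*]\le\frac12-\eps$ for every $e\in[n]$. The events $e\in P\triangle S^*$ are its \emph{errors}, and any assumption on their independence will be stated. The \emph{symmetric predictor} has mutually independent errors of probability exactly $\frac12-\eps$.

Throughout, $c>1$ and $\eps\in[0,\frac12)$ are constants, and
\[
\lambda=1-\tfrac1c,\qquad p=\tfrac12-\eps,\qquad q=\tfrac12+\eps .
\]
The notation $\Os$ hides a polynomial in $|I|$, whose degree may depend on the constants. The binary entropy $H$ and the binary relative entropy $\KL$ use natural logarithms, and $0^0=1$.

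\paragraph{Monotone local search.}
Monotone local search (MLS) guesses part of a solution and lets an extension algorithm find the rest.

\begin{theorem}[\citealp{MLS}]\label{thm:mls}
An $\Os(c^k)$-time algorithm for \textsc{$\Phi$-Extension} yields a randomised $\Os((2-\frac1c)^n)$-time algorithm and a deterministic $\Os((2-\frac1c)^{n+o(n)})$-time algorithm for \textsc{$\Phi$-Subset}.
\end{theorem}

Guessing separately inside and outside $P$ gives the following bound, which to our knowledge is the best previous one.

\begin{theorem}[\citealp{BDS26}]\label{thm:bds}
Given an $\Os(c^k)$-time algorithm for \textsc{$\Phi$-Extension} and a predictor of known accuracy $\frac12+\eps$ with pairwise independent errors, \textsc{$\Phi$-Subset} can be solved with high probability in time $\Os((2-\frac1c-\Omega_c(\eps^2))^n)$.
\end{theorem}

For $c>\frac43$, their proof saves $\lambda\eps^2/1600$ in the base. They also treat unknown $\eps$, in expectation and under mutual independence.

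\paragraph{Our results and contributions.}
Call $(a,b)$ a \emph{weight pair} if $a+\lambda b=1$ and $0\le b\le1$. A \emph{weighting} consists of two weight pairs $(a_0,b_0)$ and $(a_1,b_1)$. Define $\beta=\beta(c,\eps)$ by
\begin{equation}\label{eq:beta}
\frac1{\beta}=\max_{\text{weightings}}\ \min\bigl\{a_1^{q}a_0^{p},\ b_0^{q}b_1^{p}\bigr\}.
\end{equation}
Our first result (Theorem~\ref{thm:main}) replaces the base in Theorem~\ref{thm:bds} by $\beta$. For small $\eps$,
\[
\beta=2-\frac1c-\frac{8(c-1)}{2c-1}\,\eps^2+\Oh(\eps^4),
\]
so the coefficient of $\eps^2$ grows by a factor of more than $6400$. As the accuracy tends to $1$, the base $\beta$ tends to $1$. Table~\ref{tab:bases} gives some values. The algorithm is not told $\eps$, is always correct, and never takes more than $\Os((2-\frac1c)^n)$ time. With arbitrarily correlated errors, it still achieves any base above $\beta$ with constant probability. With mutually independent errors, its expected running time has a base $\bar\beta$ that we give in closed form (Theorem~\ref{thm:exp}).

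\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
 & \citet{BDS26} & \multicolumn{3}{c}{$\beta$ (high probability)} & \multicolumn{3}{c}{$\bar\beta$ (expectation)}\\
$c$ & $q\le0.9$ & $q=0.6$ & $0.75$ & $0.9$ & $q=0.6$ & $0.75$ & $0.9$\\
\midrule
2 & 1.500 & 1.474 & 1.347 & 1.177 & 1.487 & 1.412 & 1.250\\
3 & 1.667 & 1.635 & 1.472 & 1.219 & 1.651 & 1.560 & 1.351\\
4 & 1.750 & 1.716 & 1.541 & 1.244 & 1.733 & 1.636 & 1.410\\
\bottomrule
\end{tabular}
\caption{Bases of the running time at accuracy $q$, rounded up.}\label{tab:bases}
\end{table}

Our second result is that these guarantees are optimal. For black-box algorithms we prove this unconditionally, for all $c$ and $\eps$ (Theorem~\ref{thm:blackbox}). The lower bounds match both bases and both failure probabilities. For $q\le c/(c+1)$ we also remove the black-box restriction: a general theorem with a base below $\beta$ would give a $(2-\Omega(1))^N$-time algorithm for satisfiability of polynomial-size circuits with $N$ inputs (Theorem~\ref{thm:whitebox}).

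\paragraph{Related work.}
The model, and the idea of sampling the two sides of the prediction separately, are due to \citet{BDS26}. Noisy membership predictions were used earlier for approximation by \citet{CDGLP24} and \citet{GMM25}. \citet{AGR25} speed up PPSZ-type algorithms for $k$-SAT with advice that reveals a random part of a satisfying assignment. Without an extension algorithm, our question becomes one of guessing with side information, whose expected cost was determined by \citet{Arikan96}.

\emph{Monotone local search without predictions.}
\citet{EKMNS24} proved that $2-\frac1c$ is optimal for black-box algorithms, and found the optimal base for approximation as well. Section~\ref{sec:blackbox} adapts their cost model and hidden-set argument. \citet{Gaspers26} studies MLS with running times that depend on the sample. Our derandomisation combines the set-inclusion families of \citet{MLS} with the block-wise greedy construction that \citet{Dantsin02} used for covering codes.

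\emph{Individual problems.}
Assuming recently announced subexponential algorithms for bounded-width satisfiability and counting, \citet{KPSXZ26} obtain $\Os(2^{o(k)})$ time for several standard applications of MLS. We therefore state our results in terms of $c$ and claim no records for particular problems. Our lower bounds do not use the Exponential Time Hypothesis.

\paragraph{Organization.}
Section~\ref{sec:search} gives the algorithm and proves the main theorem. Section~\ref{sec:expected} bounds the expected running time, and Section~\ref{sec:lower} proves the lower bounds.

\section{Prediction-Weighted Search}\label{sec:search}

We first bound the cost of MLS by a product with one factor per element. We then choose the factors according to the prediction.

\subsection{Monotone Local Search with Weights}

Suppose that a solution has $k$ elements in a universe of size $m$. A random $t$-set lies inside it with probability $\binom kt/\binom mt$, and completing this set costs $c^{k-t}$. The cost of MLS is therefore
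\[
T(m,k)=\min_{0\le t\le k}T(m,k,t),\qquad\text{where}\quad T(m,k,t)=\frac{\binom mt}{\binom kt}\,c^{k-t}.
\]
For $x\in[0,1]$, let $\varphi(x)$ be the minimum of $-\ln(a^xb^{1-x})$ over all weight pairs. In terms of $a\in[\frac1c,1]$, this expression is
\[
-x\ln a-(1-x)\ln(1-a)+(1-x)\ln\lambda,
\]
which decreases for $a<x$ and increases for $a>x$. So the minimum is attained at $a=\max\{x,\frac1c\}$, and we say that this pair is \emph{fitted to $x$}. It follows that $\varphi$ is continuous and that
\begin{equation}\label{eq:phi}
\varphi(x)\ge H(x)+(1-x)\ln\lambda,\qquad\text{with equality for }x\ge\tfrac1c .
\end{equation}

\begin{lemma}\label{lem:product}
Let $0\le k\le m$. Every weight pair satisfies $T(m,k)\le a^{-k}b^{-(m-k)}$. If $m\ge1$, then also $T(m,k)\ge e^{m\varphi(k/m)}/(m+1)$.
\end{lemma}
\begin{proof}
Put $s=1-b$, so that $a=s+b/c$. The binomial theorem gives
\[
a^kb^{m-k}=\sum_{t=0}^k\binom kt s^tb^{m-t}c^{t-k}
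=\sum_{t=0}^k\binom mt s^t(1-s)^{m-t}\cdot\frac1{T(m,k,t)} .
\]
The binomial probabilities on the right sum to at most $1$, which proves the upper bound. For the lower bound, let $t$ attain $T(m,k)$ and take $s=t/m$. Then $t$ is a mode of the binomial distribution, so its probability is at least $1/(m+1)$. Hence $e^{-m\varphi(k/m)}\ge a^kb^{m-k}\ge 1/((m+1)T(m,k))$.
\end{proof}

To avoid random sampling we use \emph{$(m,k,t)$-set-inclusion families} \citep{MLS}. These are families of $t$-subsets of an $m$-set such that every $k$-subset contains a member. We only need them on small blocks, where the standard greedy construction is fast enough.

\begin{lemma}\label{lem:greedy}
An $(m,k,t)$-set-inclusion family of size at most $(m+1)\binom mt/\binom kt$ can be computed in time $8^m(m+2)^{\Oh(1)}$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Let $\pi=\binom kt/\binom mt$. By averaging, some $t$-set is contained in at least a $\pi$ fraction of the $k$-sets not yet covered. Add it to the family and repeat. After $\lceil m/\pi\rceil\le(m+1)/\pi$ steps, at most $2^me^{-m}<1$ sets remain uncovered. No set is added twice, so there are at most $2^m$ steps, each inspecting at most $4^m$ pairs of sets.
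\end{proof}

\subsection{Balancing the Weights with Predictions}

We can now state our main result.

\begin{theorem}\label{thm:main}
Suppose that \textsc{$\Phi$-Extension} can be solved in time $\Os(c^k)$. There is a deterministic algorithm $\mathcal E$ that, given only $I$ and a set $P\subseteq[n]$, always solves \textsc{$\Phi$-Subset} in time $\Os((2-\frac1c)^n)$. If $P$ comes from a noisy predictor with accuracy $\frac12+\eps$, then the following hold.
\begin{enumerate}
\item[(a)] If the errors are pairwise independent, then for every $\tau>0$, the running time is $\Os(\beta(c,\eps)^ne^{\tau})$ with probability $1-\Oh(n/\tau^2)$.
\item[(b)] With no assumption on independence, for every constant $\eps'\in(0,\eps)$, the running time is $\Os(\beta(c,\eps')^n)$ with probability at least $1-p/p'$, where $p'=\frac12-\eps'$.
\end{enumerate}
\end{theorem}

Taking $\tau=n^{2/3}$ in (a) gives time $\Os(\beta^{n+o(n)})$ with probability $1-o(1)$. Taking $\tau$ linear in $n$ gives any base above $\beta$ with probability $1-\Oh(1/n)$. A randomised extension algorithm may be used too: after amplification, it makes $\mathcal E$ randomised with an exponentially small error probability.

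The idea of the proof is as follows. Write $\U_1=P$ and $\U_0=[n]\setminus P$, and use the pair $(a_j,b_j)$ on $\U_j$. By Lemma~\ref{lem:product}, finding a solution $S$ should cost at most
\[
W(S)=\prod_{j\in\{0,1\}}a_j^{-|\U_j\cap S|}\,b_j^{-|\U_j\setminus S|}.
\]
Under the symmetric predictor, an element of $S^*$ contributes $-\ln(a_1^qa_0^p)$ to $\ln W(S^*)$ on average, and any other element contributes $-\ln(b_0^qb_1^p)$. If these two quantities are equal, then the size of $S^*$ drops out of the bound. In particular, very small and very large solutions need no separate treatment.

To balance them, consider a solution of density $\kappa$ and a prediction that misses an $f$ fraction of it and includes a $g$ fraction of its complement, where $\kappa,f,g\in(0,1)$. Then $\U_j$ has relative size $\nu_j$ and solution density $x_j$, where
\[
\nu_1=\kappa(1-f)+(1-\kappa)g,\qquad \nu_0=1-\nu_1,\qquad
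x_1=\frac{\kappa(1-f)}{\nu_1},\qquad x_0=\frac{\kappa f}{\nu_0}.
\]
Put $\Psi(\kappa,f,g)=\nu_0\varphi(x_0)+\nu_1\varphi(x_1)$. By the definition of $\varphi$, every weighting satisfies
\begin{equation}\label{eq:psi}
\Psi(\kappa,f,g)\le-\kappa\ln\bigl(a_1^{1-f}a_0^{f}\bigr)-(1-\kappa)\ln\bigl(b_0^{1-g}b_1^{g}\bigr),
\end{equation}
with equality if each $(a_j,b_j)$ is fitted to $x_j$. Finally, let
\[
J(\kappa)=H\bigl(\kappa q+(1-\kappa)p\bigr)-H(p),\qquad
G(\kappa)=H(\kappa)+(1-\kappa)\ln\lambda-J(\kappa).
\]

\begin{lemma}[Balanced weights]\label{lem:balance}
There are $\kappa^*\in(0,1)$ and a weighting with $a_1\ge a_0$ and $b_0\ge b_1>0$ such that
\[
a_1^qa_0^p=b_0^qb_1^p=1/\beta<1\qquad\text{and}\qquad\Psi(\kappa^*,p,p)=\ln\beta .
\]
If $q\le c/(c+1)$, then moreover $\ln\beta=G(\kappa^*)=\max_{0<\kappa<1}G(\kappa)$.
\end{lemma}
\begin{proof}
Take $f=g=p$ and put $r=q/p\ge1$. The odds $x_j/(1-x_j)$ equal $r\kappa/(1-\kappa)$ for $j=1$ and $r^{-1}\kappa/(1-\kappa)$ for $j=0$. Let $(a_j,b_j)$ be fitted to $x_j$. Since $x_0\le x_1<1$, we have $a_0\le a_1<1$ and $b_0\ge b_1>0$.

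The quantities $A=a_1^qa_0^p$ and $B=b_0^qb_1^p$ are continuous in $\kappa$. The pair $(A,B)$ tends to $(\frac1c,1)$ as $\kappa\to0$ and to $(1,0)$ as $\kappa\to1$. So at some $\kappa^*$ they share a value $A^*<1$, and the equality case of \eqref{eq:psi} gives $\Psi(\kappa^*,p,p)=-\ln A^*$. For any other weighting, with values $A'$ and $B'$, inequality \eqref{eq:psi} gives
\[
\min\{A',B'\}\le (A')^{\kappa^*}(B')^{1-\kappa^*}\le A^*.
\]
Hence $A^*=1/\beta$. Applying \eqref{eq:psi} to the balanced weighting also shows that $\Psi(\kappa,p,p)\le\ln\beta$ for every $\kappa$.

The chain rule for entropy gives $\nu_0H(x_0)+\nu_1H(x_1)=H(\kappa)-J(\kappa)$. By \eqref{eq:phi}, we get $G(\kappa)\le\Psi(\kappa,p,p)$, with equality when $x_0\ge\frac1c$. It remains to show that for $r\le c$ we can choose $\kappa^*$ with $x_0\ge\frac1c$. Consider the value of $\kappa$ at which $x_0=\frac1c$, and put $z=r^2+c-1$. There $(a_0,b_0)=(\frac1c,1)$ and $(a_1,b_1)=(r^2/z,\,c/z)$, so
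\[
A/B=(r/c)^{2p}\,(r^2/z)^{q-p}\le1 .
\]
Thus $A=B$ at this or a larger value of $\kappa$, and $x_0$ increases with $\kappa$.
\end{proof}

The next lemma implies that $\beta\le2-\frac1c-\Omega_c(\eps^2)$ for all $\eps$, so Theorem~\ref{thm:main} contains Theorem~\ref{thm:bds}.

\begin{lemma}\label{lem:size}
The base $\beta(c,\eps)$ is continuous and non-increasing in $\eps$, and is at most $e^{H(p)}$. For $q\le c/(c+1)$ it equals $2-\frac1c-\frac{8(c-1)}{2c-1}\eps^2+\Oh(\eps^4)$, where the hidden constant is absolute.
\end{lemma}
\begin{proof}
In \eqref{eq:beta} a jointly continuous function is maximised over a compact set, which gives continuity. For the weighting of Lemma~\ref{lem:balance}, neither term of the minimum decreases when $q$ grows, which gives monotonicity. The choice $b_0=q$, $b_1=p$ has $a_0\ge p$ and $a_1\ge q$, so $\beta\le e^{H(p)}$.

For the expansion, let $\kappa_0=1/(1+\lambda)$. Then $G(\kappa)=\ln(1+\lambda)-\KL(\kappa\|\kappa_0)-J(\kappa)$. From $H(\frac12+y)=\ln2-2y^2+\Oh(y^4)$ we get $J(\kappa)=8\kappa(1-\kappa)\eps^2+\Oh(\eps^4)$, uniformly in $\kappa$. With $\Delta=|\kappa-\kappa_0|$, Pinsker's inequality $\KL(\kappa\|\kappa_0)\ge2\Delta^2$ yields
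\[
G(\kappa)-G(\kappa_0)\le-2\Delta^2+8\Delta\eps^2+\Oh(\eps^4)\le\Oh(\eps^4).
\]
By Lemma~\ref{lem:balance},
\[
\ln\beta=G(\kappa_0)+\Oh(\eps^4)=\ln(1+\lambda)-\frac{8\lambda\eps^2}{(1+\lambda)^2}+\Oh(\eps^4).
\]
Exponentiating and using $\lambda/(1+\lambda)=(c-1)/(2c-1)$ finishes the proof.
\end{proof}

One difficulty remains: the balanced weights depend on $\eps$, which the algorithm does not know. We therefore use them only in the analysis. The algorithm tries all sample sizes side by side and stops as soon as one choice succeeds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal B$ be the extension algorithm. We may assume that it returns a solution on positive queries, since one can be built element by element with $\Oh(n^2)$ calls whose parameters are no larger. Algorithm~\ref{alg:main} describes $\mathcal E$. Parallel loops are simulated by round robin: time is shared equally among the $n$ threads, and each thread shares its time equally among its processes.

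\begin{algorithm}[ht]
\ForEach{$d\in[n]$, in parallel (thread $d$)}{
  split each of $\U_0,\U_1$ into $d$ possibly empty blocks of size at most $\lceil n/d\rceil$\;
  call these blocks $V_1,\dots,V_{2d}$\;
  \ForEach{$(k_i,t_i)_{i\le2d}$ with $0\le t_i\le k_i\le|V_i|$, in parallel (one process each)}{
    \lForEach{$i\le 2d$}{$\mathcal S_i\gets$ the $(|V_i|,k_i,t_i)$-set-inclusion family on $V_i$ from Lemma~\ref{lem:greedy}}
    \ForEach{$(X_1,\dots,X_{2d})\in\mathcal S_1\times\dots\times\mathcal S_{2d}$}{
      run $\mathcal B$ on $\bigl(I,\bigcup_iX_i,\sum_i(k_i-t_i)\bigr)$\;
      \lIf{it finds a solution}{output it and stop all threads}
    }
  }
  as soon as, for every vector $(k_i)$, some process of thread $d$ with that vector has finished, output \textsc{None} and stop all threads\;
}
\caption{The algorithm $\mathcal E$, given an instance $I$ and a prediction $(\U_0,\U_1)$.}\label{alg:main}
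\end{algorithm}

\paragraph{Correctness.}
Any set that is output is a solution. Suppose that a solution $S$ exists. Every process with $k_i=|S\cap V_i|$ for all $i$ has a tuple with $X_i\subseteq S$ for all $i$, and $\mathcal B$ succeeds on this tuple. Such a process cannot finish without finding a solution, so \textsc{None} is never output.

\paragraph{Running time.}
The following bound holds for every prediction.

\begin{claim}\label{clm:time}
Fix a constant $d$. For every solution $S$ and every weighting, $\mathcal E$ stops in time $\Os(8^{n/d}+W(S))$. On every instance it stops in time $\Os(8^{n/d}+(2-\frac1c)^n)$.
\end{claim}
\begin{proof}
We may assume $n\ge d$. Thread $d$ has at most $(n+1)^{4d}$ processes, so each is slowed down by a polynomial factor. Fix a vector $(k_i)$, and consider the process in which each $t_i$ attains $T(|V_i|,k_i)$. By Lemma~\ref{lem:greedy}, it takes time
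\[
\Os\Bigl(8^{n/d}+(n+1)^{2d}\prod_{i}T(|V_i|,k_i)\Bigr).
\]
For $k_i=|S\cap V_i|$, apply Lemma~\ref{lem:product} with $(a_j,b_j)$ to the blocks inside $\U_j$. This bounds the product by $W(S)$. For an arbitrary vector $(k_i)$, apply it with $a=b=1/(1+\lambda)$ to all blocks. This bounds the product by $(2-\frac1c)^n$.
\end{proof}

All bases in the theorem exceed $1$, so a large enough constant $d$ makes the term $8^{n/d}$ negligible. This proves the worst-case bound, and it remains to estimate $W(S^*)$.

\paragraph{Probability of the speedup.}
Take the weighting of Lemma~\ref{lem:balance}. Put $\alpha=\ln(a_1/a_0)\ge0$ and $\gamma=\ln(b_0/b_1)\ge0$, so that $\ln\beta=-\ln a_1+p\alpha=-\ln b_0+p\gamma$. With $k=|S^*|$, let
\[
Z=\alpha\,|S^*\setminus P|+\gamma\,|P\setminus S^*|,\qquad \sigma=\alpha k+\gamma(n-k).
\]
Then $\mathbb E[Z]\le p\sigma$, and
\[
\ln W(S^*)=-k\ln a_1-(n-k)\ln b_0+Z=n\ln\beta+Z-p\sigma .
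\]
Under pairwise independence, $Z$ has variance at most $n\max\{\alpha,\gamma\}^2/4$. Chebyshev's inequality gives $\Pr[Z-p\sigma>\tau]=\Oh(n/\tau^2)$, which proves (a).

For (b), define $Z$ and $\sigma$ using the balanced weighting for $\eps'$. Now $\ln W(S^*)=n\ln\beta(c,\eps')+Z-p'\sigma$, while $Z\ge0$ and $\mathbb E[Z]\le p\sigma$ still hold. If $\sigma=0$, then $Z=0$. Otherwise Markov's inequality gives $\Pr[Z>p'\sigma]\le p/p'$.
\end{proof}

\section{Expected Running Time}\label{sec:expected}

The expected running time is dominated by rare, unusually poor predictions, so it has a base of its own. Since Claim~\ref{clm:time} holds for all weightings at once, the algorithm needs no change.

\begin{theorem}\label{thm:exp}
If the predictor has accuracy $\frac12+\eps$ and mutually independent errors, then $\mathcal E$ runs in expected time $\Os(\bar\beta^{\,n})$. Here
\[
\bar\beta=\frac{1+\lambda+\sqrt{(1+\lambda)^2-16\lambda\eps^2}}2\qquad\text{if }\ p\ge\frac1{2(c^2-c+1)},
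\]
and otherwise $\bar\beta$ is the larger root of $(x-1-p(c-1))(x-1+p/c)=\lambda pq$.
\end{theorem}
\begin{proof}
For $u_1\in(0,c]$, put $u_0=\min\{c,qu_1/p\}$, and let $a_j=1/(1+\lambda u_j)$ and $b_j=u_ja_j$. As $u_1\le u_0\le c$, this is a weighting with $a_1\ge a_0$ and $b_0\ge b_1$. The variable $W(S^*)$ is a product of $n$ independent factors. The mean of a factor is at most $L$ for an element of $S^*$ and at most $R$ for any other element, where
\[
L=\frac q{a_1}+\frac p{a_0}=1+\lambda(qu_1+pu_0),\qquad
R=\frac q{b_0}+\frac p{b_1}=\lambda+\frac q{u_0}+\frac p{u_1}.
\]
As $u_1$ goes from $0$ to $c$, the value $L$ increases from $1$ to $c$ and $R$ decreases from $\infty$ to $1$. Fix the unique $u_1$ with $L=R$, and call the common value $\bar\beta>1$. Then $\mathbb E[W(S^*)]\le\bar\beta^{\,n}$, and Claim~\ref{clm:time} gives the running time.

It remains to compute $\bar\beta$. At the point $u_1=cp/q$ we have $L=1+2p(c-1)$ and $R=1+(1-2p)/c$. So the crossing satisfies $u_1\le cp/q$ exactly when $p\ge1/(2(c^2-c+1))$. In that case $\bar\beta-1=2\lambda qu_1$ and $\bar\beta-\lambda=2p/u_1$, so $(\bar\beta-1)(\bar\beta-\lambda)=\lambda(1-4\eps^2)$. In the other case $u_0=c$, which gives $\bar\beta-1-p(c-1)=\lambda qu_1$ and $\bar\beta-1+p/c=p/u_1$. In each case both factors are positive, so $\bar\beta$ is the larger root of the resulting quadratic equation.
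\end{proof}

\section{Limits of Predictions}\label{sec:lower}

We now show that the guarantees above cannot be improved, first for black-box algorithms and then, at moderate accuracy, for arbitrary ones.

\subsection{Black-Box Algorithms}\label{sec:blackbox}

A \emph{black-box algorithm} receives $n$ and $P$, and learns about the solutions only through extension queries. As in \citet{EKMNS24}, a query $(X,\ell)$ costs $c^\ell$. We charge nothing for other computation, and the algorithm may be randomised and may know $c$ and $\eps$.

\begin{theorem}\label{thm:blackbox}
Fix $0<\eps'<\eps<\frac12$, $\eta\in(0,1)$ and a black-box algorithm, and put $p'=\frac12-\eps'$. For each statement below and all large $n$, there are a family $\F=\{S^*\}$ and a predictor with accuracy $\frac12+\eps$ for which the statement holds.
\begin{enumerate}
\item[(a)] The predictor is symmetric, and $S^*$ is found at cost at most $(\beta(c,\eps)-\eta)^n$ with probability $o(1)$.
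\item[(b)] The set $S^*$ is found at cost at most $(\beta(c,\eps')-\eta)^n$ with probability at most $1-p/p'+o(1)$.
\item[(c)] The errors are pairwise independent, and $S^*$ is found at cost at most $(2-\frac1c-\eta)^n$ with probability at most $1-\Omega(1/n)$.
\item[(d)] The predictor is symmetric, and if the algorithm is always correct, its expected cost is at least $\bar\beta^{\,n-o(n)}$.
\end{enumerate}
\end{theorem}

\citet{BDS26} remark that their bound on the expected time does not extend to pairwise independence. Part (c) shows that this is unavoidable for black-box algorithms that are always correct. All four parts rest on one lemma.

\begin{lemma}\label{lem:hidden}
Let $S^*$ be a uniformly random $k$-subset of $[n]$, let $\F=\{S^*\}$, and let $P$ come from a symmetric predictor. Condition on $P$ and on $k_j=|S^*\cap\U_j|$ for $j\in\{0,1\}$, and put $T=T(|\U_0|,k_0)\cdot T(|\U_1|,k_1)$. Then a black-box algorithm outputs $S^*$ at cost at most $K$ with probability at most $(K+1)/T$.
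\end{lemma}
\begin{proof}
The likelihood of $P$ depends only on $|P\triangle S^*|$. So after conditioning, $S^*$ is uniform among the sets with the given intersection sizes. Fix the coins of the algorithm, and regard its output $X$ as a last query $(X,0)$ of cost $1$. Consider the queries it makes, within total cost $K+1$, when all answers are negative. This sequence does not depend on $S^*$, and success requires that the true answer to one of its queries is positive.

Let $(X,\ell)$ be such a query, and let $t_j=|X\cap\U_j|$. A positive answer needs $t_j\le k_j$, $\ell\ge k-t_0-t_1$ and $X\subseteq S^*$. Its probability is thus either zero or
\[
\prod_{j}\frac{\binom{k_j}{t_j}}{\binom{|\U_j|}{t_j}}\le\frac{c^{k-t_0-t_1}}{T}\le\frac{c^\ell}T .
\]
Summing over the sequence proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
We prove each statement for a uniformly random $S^*$ of a suitable size $k=\lfloor\kappa n\rfloor$. Averaging then gives a fixed $S^*$. If the fractions of errors inside and outside $S^*$ are $f+o(1)$ and $g+o(1)$, then Lemma~\ref{lem:product} and the continuity of $\varphi$ give
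\begin{equation}\label{eq:lowerT}
T\ge e^{n\Psi(\kappa,f,g)-o(n)}.
\end{equation}

(a) Take $\kappa=\kappa^*$ from Lemma~\ref{lem:balance}. With probability $1-o(1)$ both error fractions are $p+o(1)$, and then $T\ge\beta^{n-o(n)}$. Now apply Lemma~\ref{lem:hidden}. This argument also covers $\eps=0$, where $\beta=2-\frac1c$.

(b) With probability $p/p'$, use the symmetric predictor with accuracy $\frac12+\eps'$. Otherwise, output $S^*$ itself. Each error has probability $p$, and part (a) for $\eps'$ applies in the first case.

(c) With probability $w=pq/n$, output a uniformly random set. Otherwise, draw a number of errors from a distribution $\mu$ on $\{0,\dots,n\}$ and place the errors uniformly at random. We want the overall number $Y$ of errors to have mean $pn$ and variance $pqn$. For this, the first two moments of $\mu$ about the point $pn$ must be
\[
-\frac{w\eps n}{1-w}=\Oh(1)\qquad\text{and}\qquad\frac{pqn-w(n/4+\eps^2n^2)}{1-w}=(1-\eps^2)pqn+\Oh(1).
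\]
Among distributions with the required mean, one supported on two consecutive integers has variance at most $\frac14$, and the one supported on $\{0,n\}$ has variance $\Theta(n^2)$. For large $n$, a mixture of these two is a valid $\mu$.

By symmetry, each error now has probability $p$, and any two errors occur together with probability $\mathbb E[Y(Y-1)]/(n(n-1))=p^2$. So the errors are pairwise independent. By part (a) for $\eps=0$, the algorithm fails with probability at least $(1-o(1))w$.

(d) Take $u_0,u_1$ and the weighting from the proof of Theorem~\ref{thm:exp}, and set
\[
f=\frac p{a_0\bar\beta},\qquad g=\frac p{b_1\bar\beta},\qquad\frac\kappa{1-\kappa}=\frac p{\lambda qu_1^2}.
\]
Since $L=R=\bar\beta$, we have $1-f=q/(a_1\bar\beta)$ and $1-g=q/(b_0\bar\beta)$. Therefore
\[
\frac{x_1}{1-x_1}=\frac1{\lambda u_1}=\frac{a_1}{1-a_1},\qquad
\frac{x_0}{1-x_0}=\Bigl(\frac{pu_0}{qu_1}\Bigr)^2\frac{a_0}{1-a_0}.
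\]
So $x_1=a_1$. If $u_0=qu_1/p$ then $x_0=a_0$, and otherwise $u_0=c$ and $x_0\le a_0=\frac1c$. Both pairs are thus fitted, and equality holds in \eqref{eq:psi}. We also have
\[
\KL(f\|p)=-\ln\bigl(\bar\beta\,a_1^{1-f}a_0^f\bigr),\qquad \KL(g\|p)=-\ln\bigl(\bar\beta\,b_0^{1-g}b_1^g\bigr).
\]
Writing $\Psi=\Psi(\kappa,f,g)$, we obtain $\kappa\KL(f\|p)+(1-\kappa)\KL(g\|p)=\Psi-\ln\bar\beta$, and in particular $\Psi>0$.

By Stirling's formula, there are exactly $\lfloor fk\rfloor$ errors inside $S^*$ and $\lfloor g(n-k)\rfloor$ errors outside it with probability $\bar\beta^{\,n}e^{-n\Psi-o(n)}$. Given this event, Lemma~\ref{lem:hidden} shows that the cost exceeds $T/2-1$ with probability at least $\frac12$. Together with \eqref{eq:lowerT}, this gives expected cost at least $\bar\beta^{\,n-o(n)}$.
\end{proof}

\subsection{Arbitrary Algorithms}

Theorem~\ref{thm:blackbox} leaves room for a better general result that inspects the instance or the code of $\mathcal B$. At moderate accuracy, such a result would speed up circuit satisfiability.

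\begin{theorem}\label{thm:whitebox}
Let $\eps\ge0$ be rational with $q\le c/(c+1)$, and let $1<\beta'<\beta(c,\eps)$. There is an implicit set system $\Phi$ with a deterministic $\Os(c^k)$-time extension algorithm and the following property. Suppose that some randomised algorithm, given the output of the symmetric predictor for any solution, finds a solution in time $\Os((\beta')^n)$ with probability at least $\frac12$. Then for some $\eta>0$, satisfiability of Boolean circuits with $N$ inputs and size $s$ can be decided in randomised time $(2-\eta)^Ns^{\Oh(1)}$.
\end{theorem}

The case $\eps=0$ shows that the base in Theorem~\ref{thm:mls} is optimal in the same sense. The plan is to restrict solutions to a large family in which every partial solution has few completions. This is a form of the $c$-uniformity condition of \citet{MLS}.

\begin{lemma}\label{lem:code}
Fix $\kappa\in(0,1)$ and $\delta>0$. For all large $m$ and $k=\lfloor\kappa m\rfloor$, there is a family $\mathcal C$ of at least $\frac12\binom mk\lambda^{m-k}e^{-\delta m}$ subsets of $[m]$ of size $k$ such that every $X\subseteq[m]$ lies in at most $c^{k-|X|}$ members of $\mathcal C$.
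\end{lemma}
\begin{proof}
Select each $k$-set independently with probability $\lambda^{m-k}e^{-\delta m}$. Let $L_j=\lfloor c^j\rfloor$, so that $L_j\ge c^j/2\ge j(c-1)/2$. Call a selected set \emph{crowded} if, for some $j\in[k]$, one of its subsets of size $k-j$ lies in at least $L_j$ other selected sets. Let $\mathcal C$ consist of the selected sets that are not crowded. It satisfies the required condition for $|X|<k$ by construction, and for $|X|\ge k$ trivially.

Condition on a set $S$ being selected, and fix $X\subseteq S$ of size $k-j$. The number of $k$-sets containing $X$ is $\binom{m-k+j}j$, and
\[
\binom{m-k+j}j\lambda^{m-k}c^{-j}\le\Bigl(\lambda+\frac1c\Bigr)^{m-k+j}=1 .
\]
Hence the expected number of other selected sets containing $X$ is at most $\mu_j=c^je^{-\delta m}\le2L_je^{-\delta m}$. The probability that there are at least $L_j$ of them is at most $\mu_j^{L_j}/L_j!\le\theta^{L_j}$, where $\theta=2e^{1-\delta m}$. There are at most $m^j$ choices of $X$, so for large $m$ the set $S$ is crowded with probability at most
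\[
\sum_{j\ge1}\bigl(m\,\theta^{(c-1)/2}\bigr)^j\le\tfrac12 .
\]
The expected size of $\mathcal C$ is therefore at least the claimed bound.
\end{proof}

We also use the leftover hash lemma \citep{ILL89}, in the following form. Let $x$ be a random vector in $\mathbb F_2^n$ that takes each value with probability at most $\xi2^{-N}$. Let $M\in\mathbb F_2^{N\times n}$ and $v\in\mathbb F_2^N$ be uniform, with $x$, $M$ and $v$ independent. Then $(M,Mx)$ and $(M,v)$ are at total variation distance at most $\sqrt\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:whitebox}]
Choose $\delta>0$ with $\ln\beta'<\ln\beta-4\delta$. Take $\kappa^*$ from Lemma~\ref{lem:balance}, so that $G(\kappa^*)=\ln\beta$, and let $\mathcal C$ be given by Lemma~\ref{lem:code} for $\kappa^*$ and $\delta$. Let $S_1$ be uniform in $\mathcal C$, and let $P_1$ be its symmetric prediction. Write $\mathbf H$ for Shannon entropy. Subadditivity and concavity give $\mathbf H(P_1)\le mH\bigl(\frac kmq+(1-\frac km)p\bigr)$. Hence, for a large constant $m$ that we now fix,
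\begin{equation}\label{eq:entropy}
\mathbf H(S_1\mid P_1)=\ln|\mathcal C|+mH(p)-\mathbf H(P_1)\ge m\bigl(G(\kappa^*)-2\delta\bigr)=m(\ln\beta-2\delta).
\end{equation}

\paragraph{The set system.}
An instance is a circuit with $n$ inputs, where $m$ divides $n$. Split $[n]$ into consecutive blocks of size $m$, and identify sets with their indicator vectors. A \emph{candidate} is a set whose restriction to every block belongs to $\mathcal C$. A solution is a candidate accepted by the circuit.

All candidates have size $kn/m$, so an extension query $(X,\ell)$ with $\ell<kn/m-|X|$ is negative. Otherwise, multiplying the bound of Lemma~\ref{lem:code} over the blocks shows that at most $c^{kn/m-|X|}\le c^\ell$ candidates contain $X$. They form a product of lists of constant size, so they can be enumerated and tested in time $\Os(c^\ell)$.

\paragraph{The reduction.}
Let $\Gamma$ be a circuit with $N$ inputs, and let $n$ be the least multiple of $m$ with $n(\ln\beta-4\delta)\ge N\ln2$. Sample a uniform candidate $S$ and its symmetric prediction $P$. Independently, sample uniform $M\in\mathbb F_2^{N\times n}$ and $v\in\mathbb F_2^N$. Run the assumed algorithm, up to its time bound, on the circuit $x\mapsto\Gamma(Mx+v)$ with prediction $P$. Accept if it returns some $x$ with $\Gamma(Mx+v)=1$.

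An unsatisfiable circuit is never accepted. The running time has the required form, because $(\beta')^n=\Oh\bigl(2^{N\ln\beta'/(\ln\beta-4\delta)}\bigr)$.

\paragraph{Success probability.}
Suppose that $\Gamma(y)=1$, and consider the modified experiment in which $v=y+MS$. Conditioned on $M$ and $S$, the instance is fixed, $S$ is a solution, and $P$ is a symmetric prediction for $S$. So the modified experiment accepts with probability at least $\frac12$. The outcome depends only on $(P,M,v)$ and on the coins of the algorithm. It therefore suffices to show that $(P,M,MS)$ is at distance $o(1)$ from $(P,M,v)$ with $v$ uniform and independent.

The variable $-\ln\Pr[S\mid P]$ is a sum of $n/m$ independent, identically distributed, bounded terms with mean $\mathbf H(S_1\mid P_1)$. By \eqref{eq:entropy} and the law of large numbers, with probability $1-o(1)$ we have
\begin{equation}\label{eq:flat}
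\Pr[S\mid P]\le e^{-n(\ln\beta-3\delta)}\le2^{-N}e^{-\delta n}.
\end{equation}
Fix $P$, and let $\zeta_P$ be the conditional probability that \eqref{eq:flat} fails. If $\zeta_P\le\frac12$, then conditioning further on \eqref{eq:flat} moves the law of $S$ by $\zeta_P$ in total variation, and the leftover hash lemma applies with $\xi=2e^{-\delta n}$. So the distance given $P$ is at most $2\zeta_P+2e^{-\delta n/2}$, a bound that is trivial for $\zeta_P>\frac12$. Its average over $P$ is $o(1)$.

The reduction thus accepts a satisfiable circuit with probability at least $\frac12-o(1)$, and repetition amplifies this.
\end{proof}

\section{Conclusion}

We have determined how much a noisy prediction helps monotone local search. The optimal black-box base is $\beta(c,\eps)$ with high probability and $\bar\beta$ in expectation. One deterministic algorithm achieves both without knowing the accuracy, and it keeps the worst-case bound of $(2-\frac1c)^n$. Independence of the errors affects only how likely the speedup is. Our lower bound for arbitrary algorithms is conditional and covers accuracies up to $c/(c+1)$. Whether an algorithm that is not black-box can beat $\beta$ at higher accuracy remains open.

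\end{document}
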